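# Asynchronous Agents and the Cost of Knowledge: Lower Bounds for the Knowledge-Based Construction that Survive Partial-Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two techniques were recently proposed for verifying asynchronous agents with perfect recall: partial-order reduction, and a sound but incomplete knowledge-based subset construction. We show that the first cannot remove the worst-case cost of the second. We work with *plain* systems: deterministic modules that never miscoordinate, in which the coalition has disjoint choices and no self-loops. For one agent and a fixed reachability formula, deciding whether the construction succeeds is 2NEXPTIME-complete, even if a reduced model is part of the input. The exact perfect-recall problem is in EXPTIME on the same inputs. For two agents and a fixed safety formula, every sound method that succeeds whenever the construction does is 2NEXPTIME-hard on such inputs. Finally, we give systems whose $N$ global states reduce to $\mathrm{polylog}\,N$, although every submodel from which the construction obtains a winning strategy has at least $N/\mathrm{polylog}\,N$ states.

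## 1 Introduction

Requirements on multi-agent systems often concern agents who observe little but remember what they have seen. In alternating-time logic, $\langle\!\langle A\rangle\!\rangle\mathsf F p$ says that coalition $A$ can force $p$, and $\langle\!\langle A\rangle\!\rangle\mathsf G p$ says that it can maintain $p$. In asynchronous systems, checking such formulas is expensive for two reasons: interleaving multiplies the states, and memory multiplies the strategies.

**Two techniques.** Gurov et al. [8] offer a remedy for each. They adapt partial-order reduction to perfect-recall abilities. They also expand a system $S$ into a system $S^K$ whose local states are states of knowledge, so that memoryless strategies in $S^K$ yield strategies with memory in $S$. We call the search for such a strategy the *knowledge-based method*.

The expansion is exponential in the global model, which is itself exponential in $S$. One would therefore like to reduce the model first and save an exponential. We determine whether this can be done without losing strategies that the method would have found.

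**Contribution.** A *reduced instance* is a plain system (Definition 2) together with an explicitly listed partial-order reduction of its model. We prove the following.

- For one agent and $\langle\!\langle a\rangle\!\rangle\mathsf F p$, the verdict of the method on reduced instances is 2NEXPTIME-complete, while the truth of the formula is decidable in EXPTIME (Theorem 1). The approximation is thus unconditionally harder than the problem it approximates.
- For two agents and $\langle\!\langle 1,2\rangle\!\rangle\mathsf G p$, changing the method does not help. Every sound method that is at least as complete is 2NEXPTIME-hard on reduced instances (Theorem 2).
- For the same formula, partial-order reduction can shrink a model exponentially, while no submodel that still supports the method saves more than a polylogarithmic factor (Theorem 3).

Both hardness results are at the boundary: for one agent and $\mathsf G p$, the verdict on reduced instances is in EXPTIME (Proposition 2).

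The results have a common cause. A reduction executes pending private events at once, whereas the expansion records which combinations of them may still be pending. We turn that record into a memory with exponentially many bits.

**Related work.** The subset construction for games goes back to Reif [14]. Solving games with one imperfectly informed player is EXPTIME-complete [4], and the problem is undecidable for teams [6, 13]. The multi-agent construction adapted in [8] is due to Gurov, Goranko and Lundberg [7].

Strategies based on the current knowledge set are known to be insufficient in various settings, see e.g. [3]. We study the cost of deciding whether one exists, and know of no earlier tight bound for this problem. Memoryless abilities are NP-hard on explicit models [15]. He et al. [9] recently obtained $\mathrm P^{\mathrm{NEXP}}$-completeness for succinct models under subjective semantics. These bounds do not transfer directly, since expansions are very special models.

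The reduction in [8] uses ample sets [5, 12] and follows [11]. Herbreteau et al. [10] show that near-optimal reductions are hard to compute. In our instances a small reduction is easy to find and is given for free.

We borrow three standard devices: tilings that encode computations [2], checking a claim by secretly watching one bit of it [4], and cross-examining two agents [13]. For tilings in coordination games, see also [1].

## 2 Models, Knowledge, and Reductions

We first recall the framework of [8] and establish the upper bounds.

### 2.1 Asynchronous Systems and Strategies

**Definition 1 (AMAS [8, 11]).** In an *asynchronous multi-agent system* $S$, each agent $i$ has finitely many local states, an initial state, a set of events, local transitions labelled by events, and local propositions. At each local state she has a nonempty repertoire of *choices*, which are nonempty sets of events.

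The *model* $M$ consists of the tuples of local states reachable from the initial tuple $\iota$. An event can occur if every agent who has that event selects a choice containing it. These agents then move together, and the others stay put. A state has an $\epsilon$-loop if some profile of choices allows no event.

A memoryless (ir) strategy maps local states to choices. A perfect-recall (iR) strategy maps local histories to choices and is invariant under stuttering. A joint strategy of $A$ *wins* a next-free LTL objective $\gamma$ if $\gamma$ holds on all infinite paths from $\iota$ that are consistent with it. We write $S\models_{\rm ir}\langle\!\langle A\rangle\!\rangle\gamma$ or $S\models_{\rm iR}\langle\!\langle A\rangle\!\rangle\gamma$ if a winning strategy of the respective type exists.

**Definition 2 (Plain system).** $S$ is *plain* for $A$ if:

1. local transitions are deterministic, and are defined exactly for the events in the available choices;
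2. $M$ has no $\epsilon$-loops;
3. members of $A$ have no local self-loops, and their choices at each local state are pairwise disjoint.

By condition 2, the standard and reactive semantics of [8] coincide on plain systems.

The *view* of $i\in A$ on a finite path lists, for each of her events, the choice containing it and the local state entered. An agent can recompute her earlier choices from her local history. Hence iR-strategies and strategies defined on views have the same outcomes, and we use the latter.

### 2.2 The Knowledge-Based Construction

Let $\mathrm{cl}_i$ close a set of global states under the transitions that do not involve $i$. The *expansion* of agent $i$ starts in $\mathrm{cl}_i(\{\iota\})$. From a set $s$, under a choice $E$, it moves to each nonempty set of the form
$$\mathrm{cl}_i\big(\{g' \mid g\in s,\ g\xrightarrow{\alpha}g',\ \alpha\in E,\ (g')^i=l\}\big),$$
where $l$ is a local state. The move is labelled by the contributing events $\alpha$. Repertoires and propositions are inherited from the common local state. The expansions of all agents form the AMAS $S^K$. The method *accepts* a formula $\varphi$ if $S^K\models_{\rm ir}\varphi$.

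**Definition 3 (Knowledge in a submodel).** A *submodel* $M'$ is a subgraph of $M$ containing $\iota$. For a view $h$ of $i$, let $K_i^{M'}(h)$ be the set of last states of the finite paths of $M'$ from $\iota$ with view $h$. A strategy is *$M'$-based* if each member's choice depends only on her local state and this set. For $M'=M$, we write $K_i(h)$ and call the strategy *knowledge-based*.

The set for an extended view is determined by the previous set and the added entry, by the displayed rule applied in $M'$.

**Lemma 1.** *Let $S$ be plain for $A$. The method accepts $\langle\!\langle A\rangle\!\rangle\gamma$ iff a knowledge-based strategy wins $\gamma$ in $M$. In particular, it is sound.*

*Proof.* Transitions of an expansion project to local transitions, and repertoires are inherited. So the model of $S^K$ has no $\epsilon$-loops, and its paths project to paths of $M$.

Conversely, every path of $M$ lifts. Suppose that $g$ lies in each agent's current set and $g\xrightarrow{\alpha}g'$. Each participant has an $\alpha$-move to a set containing $g'$, and the sets of the other agents contain $g'$ by closure.

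For $i\in A$, an event determines both her choice and her next local state. By induction, her state on any lifted path is $K_i(h)$, where $h$ is her view. The two kinds of strategies therefore have the same outcomes up to projection, which preserves propositions. ∎

### 2.3 Partial-Order Reduction

An event is *visible* if it involves a member of $A$ or can change a proposition of the formula. Two events are *dependent* if they share an agent or are both visible.

**Definition 4 (Ample reduction [8]).** An *ample reduction* is the submodel generated from $\iota$ by following, at each state $g$, a nonempty set $E(g)$ of enabled events such that:

- **C1.** On paths of $M$ from $g$, no event outside $E(g)$ that depends on an event in $E(g)$ occurs before some event in $E(g)$ does.
- **C2.** If $E(g)$ omits an enabled event, then all its events are invisible.
- **C3.** Every cycle contains a state where no enabled event is omitted.

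A *reduced instance* is a plain $S$ together with an explicitly listed ample reduction $M'$.

The validity of an instance can be checked in exponential time by building $M$.

**Proposition 1 ([8]).** *In a reduced instance, an iR-strategy of $A$ wins in $M$ iff it wins in $M'$.*

For plain systems, this follows from the classical ample-set theorem [5, Chapter 10]. Every path of $M$ has a stuttering-equivalent path in $M'$ with the same sequence of visible events, and hence with the same views.

*Remark.* The results of [8] need some restriction like Definition 2.

- Let $a$ have one local state, with self-loops $\alpha$ and $\beta$ as separate choices. Let an opponent reach $p$ exactly if the first two events are $\alpha\beta$. The expansion wins $\mathsf Fp$, but every stuttering-invariant strategy is constant and loses.
- Let one agent perform a private event $\alpha$ and then wait for an event that its partner never offers. Let another choose between such waiting and an invisible private event $\beta$, after which its only move privately makes $p$ true. Under the standard semantics, $\alpha\epsilon^\omega$ refutes $\langle\!\langle\emptyset\rangle\!\rangle\mathsf Fp$. The formula holds in the reduction that selects only $\beta$ at $\iota$.

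Lower bounds for plain systems also apply to any larger class.

### 2.4 Upper Bounds

Write $|M'|$ for the number of states of $M'$.

**Proposition 2.** *Fix a formula $\langle\!\langle A\rangle\!\rangle\gamma$, and consider plain systems.*

*(a) Given a submodel $M'$, the existence of an $M'$-based strategy that wins in $M'$ is in NEXPTIME. Acceptance by the method, given only $S$, is in 2NEXPTIME.*

*(b) On reduced instances, the truth of $\langle\!\langle a\rangle\!\rangle\mathsf Fp$ and of $\langle\!\langle a\rangle\!\rangle\mathsf Gp$ under perfect recall is in EXPTIME.*

*(c) The method accepts $\langle\!\langle a\rangle\!\rangle\mathsf Gp$ iff the formula is true under perfect recall.*

*Proof.* (a) Guess a choice for each member and each knowledge set. Check $\gamma$ on the product of $M'$ with the members' subset automata, which has at most $|M'|\,2^{|A||M'|}$ states. For the second claim, take $M'=M$ and use Lemma 1.

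(b) By Proposition 1 we may work in $M'$. Every finite path consistent with a strategy extends to an infinite one. This follows from plainness at states where no event is omitted, and from C2 elsewhere.

Consider the game on knowledge sets in which $a$ selects a choice and her opponent selects a nonempty successor. She wins $\mathsf Gp$ iff she can avoid all sets containing a $\neg p$-state.

For $\mathsf Fp$, assume that $\iota$ does not satisfy $p$. Delete all $p$-states and form the same game. An infinite $p$-free path with finitely many events of $a$ exists iff some reached set contains a cycle of other agents' events. By König's lemma, one with infinitely many events of $a$ exists iff there is an infinite play. So she must force a finite play that avoids sets containing such cycles.

Both games have at most $2^{|M'|}$ positions for $a$ and are solved by attractor computations.

(c) Form the safety game from (b) over $M$. If $a$ wins it, she wins with a positional strategy, which is knowledge-based. ∎

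## 3 Games with Write-Only Registers

We now introduce the class of systems used in all the lower bounds.

### 3.1 Register Games

**Definition 5 (Register game).** A *register game* $G$ for $A$, with registers $[n]=\{1,\dots,n\}$, is a finite directed multigraph with an initial vertex. Each vertex gives a truth value to $p$ and an *observation* to each member of $A$. Each observation has a nonempty set of *actions*.

Each edge has an owner in $A$ and carries an action available at her observation. It changes her observation and no other. It may also *set* some registers to 1 and *clear* others to 0.

Every vertex has an outgoing edge. An agent who owns an edge leaving a vertex owns one for each of her actions there. Each of her observations occurs at the source of one of her edges, and each register is assigned by some edge.

Registers are never read. For a finite path $\rho$ from the initial vertex, $\mathrm{reg}(\rho)$ is the set of registers whose last assignment was 1. An agent's view of $\rho$ lists the actions and new observations on her edges.

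The system $S(G)$ has the edges of $G$ as events, together with private events $\mathit{reset}_j$ for $j\in[n]$. Its agents are as follows.

- The *referee* has $G$ as his automaton and owns $p$. His only choice at a vertex consists of all outgoing edges.
- Each $i\in A$ has her observations as local states and takes part in the edges she owns. For each action at an observation, she has one choice: all her edges with that action and source observation.
- Each *register* $j$ has states 0 and 1, and starts in 0. Its only choice at 0 consists of the edges assigning $j$, which lead to the assigned value. At 1 it can only execute $\mathit{reset}_j$, returning to 0.

Global states are thus pairs $(v,x)$, where $v$ is a vertex and $x\subseteq[n]$ is the set of registers in state 1.

**Lemma 2.** *(a) $S(G)$ is plain for $A$. The outcome paths of a strategy project onto exactly its plays in $G$.*

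*(b) $S(G)$ and an ample reduction of its model can be computed in time polynomial in $|G|$ and $n$.*

*(c) $K_i(h)$ consists of the pairs $(v,x)$ such that some path $\rho$ of $G$ with view $h$ ends in $v$ and satisfies $x\subseteq\mathrm{reg}(\rho)$.*

*Proof.* (a) Conditions 1 and 3 of Definition 2 hold by construction. If $x\ne\emptyset$, every profile allows a reset. If $x=\emptyset$, every profile allows an edge. So there are no $\epsilon$-loops. At most $n$ resets occur in succession, so infinite paths project to infinite plays. Conversely, a play lifts by resetting each register, when necessary, just before its next assignment.

(b) At $(v,x)$ select only $\mathit{reset}_{\min x}$ if $x\neq\emptyset$, and all enabled events otherwise. Resets are invisible, which gives C2. Any other event dependent on $\mathit{reset}_j$ involves register $j$ and must wait for the reset, which gives C1. Every cycle contains an edge of $G$, taken from a state with $x=\emptyset$, which gives C3. The reduction has one state per vertex and at most $n$ further states per edge.

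(c) By induction, a path projecting to $\rho$ ends with $x\subseteq\mathrm{reg}(\rho)$. The lifting in (a) ends with $x=\mathrm{reg}(\rho)$, and further resets reach every subset. ∎

We describe games as protocols. A vertex stores the current step and whatever the referee remembers. An agent observes only the name of her current step and the data explicitly *shown* to her on it. She has a single action unless we say otherwise. When a play *stops*, each agent alternates forever between two final observations, and $p$ keeps a fixed value.

### 3.2 Tilings

A *domino system* is a tuple $\mathcal D=(D,C_1,C_2,t_0)$ with nonempty relations $C_1,C_2\subseteq D\times D$ and $t_0\in D$. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. A *tiling* of a region of $\mathbb N^2$ is a map $\tau$ into $D$ with $\tau(0,0)=t_0$ and $(\tau(z),\tau(z+\mathbf e_d))\in C_d$ whenever both points are in the region. It is *$B$-stationary* if
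$$\tau(z_1,z_2)=\tau(\min(z_1,B),\min(z_2,B)).$$

**Lemma 3 (Standard, cf. [2]).** *Fix a nondeterministic one-tape Turing machine that accepts only with its head on the first cell. From an input $w$ one can compute in polynomial time a domino system with the following properties. Suppose that all computations on $w$ halt within $T$ steps, and let $B\ge T+|w|+2$.*

*(a) If $w$ is accepted, then $\mathbb N^2$ has a $B$-stationary tiling.*

*(b) Otherwise, $\{0,\dots,B\}^2$ has no tiling.*

*(c) If the machine is deterministic and accepts after $Y$ steps, then in every tiling of $\mathbb N^2$ some domino first occurs in column 1 at row $Y$.*

*Proof.* Use Wang tiles. The origin forces a wall in column 0, and a row 0 whose upper colours spell the initial configuration from column 1 on. Each later row has a configuration as its lower colours and a successor as its upper colours.

Starting at the wall, the side colours say "left of the head", possibly carry the state of a moving head, and then say "right of the head". Thus each row executes exactly one instruction, and no head enters from outside. An accepting configuration is its own successor, and a rejecting one has none. This gives (b).

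For an accepting computation, all rows from $T+1$ on coincide, as do all columns from $T+|w|+2$ on. This gives (a). For (c), take the tile at $(1,Y)$, the first whose upper colour contains the accepting state. ∎

## 4 Lower Bound for a Single Agent

In this section the agent must announce two adjacent dominoes and later repeat one of them. This is trivial with perfect recall. We arrange that, when she has to repeat it, her knowledge encodes a point of a doubly exponential square and nothing else.

### 4.1 The Game

Fix $\mathcal D$ and $\ell\ge1$, and put $B=2^{2^\ell}-1$. An *address* is a word $u\in\{0,1\}^\ell$, read as a binary number. We identify a set $X$ of addresses with the number $\sum_{u\in X}2^u\in\{0,\dots,B\}$.

The registers are the pairs $(j,b)\in[\ell]\times\{0,1\}$. Put $\hat u=\{(j,u_j)\mid j\in[\ell]\}$. A set of registers is *partial* if, for some $j$, it contains neither $(j,0)$ nor $(j,1)$. The referee keeps a secret *tag* $\kappa\in\{1,2\}$, initially 1.

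A *block* $(\mathit{type},d,k)$ has a type $\mathit{ins}$ or $\mathit{inc}$, a direction $d\in\{1,2\}$, and an address $k$, all chosen by the referee. It takes $\ell$ edges, of which the $j$-th shows the type, $d$, $j$ and $k_j$. Meanwhile the referee may secretly perform one of two operations.

- *Write $u$:* the tag becomes $d$, and the $j$-th edge sets $(j,u_j)$ and clears $(j,1-u_j)$.
- *Test $u$:* the $j$-th edge clears $(j,1-u_j)$.

He chooses $u$ bit by bit and remembers only the operation and how $u$ compares with $k$.

The game $G_1(\mathcal D,\ell)$ proceeds as follows.

1. The referee plays any number of $\mathit{ins}$-blocks. In a block with address $k$, he either writes $k$ or does nothing.
2. He plays one $\mathit{inc}$-block $(\mathit{inc},d,k)$, in which he writes or tests an arbitrary $u$.
3. The agent plays a pair $(t^0,t^1)\in C_d$.
4. The referee shows a side $s\in\{0,1\}$. This edge clears all registers unless one of the following holds:
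   - he tested, and $\kappa\ne d$ or $u>k$;
   - he wrote, $s=0$, and $u<k$;
   - he wrote, $s=1$, and $u=k$.

   He keeps the tag and secretly enters either $\mathit{real}(t^s)$ or $\mathit{decoy}$.
5. The next edge shows only $\mathit{ask}$. It enters a vertex $\mathit{ask}(\kappa,t)$, which stores nothing else. From $\mathit{real}(t)$ it enters $\mathit{ask}(\kappa,t)$, and from $\mathit{decoy}$ it may choose any $t$; these edges assign no register. From $\mathit{decoy}$ it may alternatively enter any $\mathit{ask}(\kappa',t)$ while clearing one pair $(j,0),(j,1)$ and setting all other registers.
6. The agent plays a domino $t'$. The play stops, with $p$ true iff $t'=t$.

Before a play stops, $p$ holds exactly at the decoy vertices. At the initial vertex, the referee may also replace steps 1–4 by one edge that shows $\mathit{origin}$ and enters $\mathit{real}(t_0)$ or $\mathit{decoy}$.

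It remains to keep the referee from staying in step 1 forever. We give the agent a *clock* with $r=\ell+2$ bits. An initial edge lets the referee secretly select a position $q\in[r]$ and store a bit $b=0$. Before each block the agent plays either a *tick* $j\in[r]$ or a *timeout*.

- A tick $j$ claims that $j$ is the lowest zero of the clock. It is refuted if $q=j$ and $b=1$, or if $q<j$ and $b=0$. The play then stops with $p$ false. Otherwise $b$ is flipped if $q\le j$.
- A timeout stops the play, with $p$ true iff $b=1$.

The game has size polynomial in $|\mathcal D|$ and $\ell$.

### 4.2 Characterisation of Knowledge

A view is *honest* if each tick names the lowest zero in the binary representation of the number of earlier ticks. Along an honest view every $q$ remains possible, and $b$ is bit $q$ of the number of ticks. So, whenever she is to tick, the agent's knowledge determines that number.

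Each honest view ending with $\mathit{ask}$ has a *point* $(X_1,X_2)$. For the origin branch it is $(0,0)$. Otherwise, let $Z_\kappa$ be the set of addresses shown in $\mathit{ins}$-blocks of direction $\kappa$. Let $(\mathit{inc},d,k)$ be the last block and $s$ the side. Put $X_\kappa=Z_\kappa$ for $\kappa\neq d$, and
$$X_d=\{u\in Z_d\mid u>k\}\cup\begin{cases}\{u\mid u<k\}&\text{if }s=0,\\ \{k\}&\text{if }s=1.\end{cases}$$
Since $2^k=1+\sum_{u<k}2^u$, the points $P^0,P^1$ for the two sides satisfy $P^1=P^0+\mathbf e_d$.

**Lemma 4.** *If an honest view $h$ ends with $\mathit{ask}$ and has point $(X_1,X_2)$, then*
$$K_a(h)=\{(\mathit{ask}(\kappa,t),x)\mid \kappa\in\{1,2\},\ t\in D,\ x\text{ is partial or }x=\hat u\text{ for some }u\in X_\kappa\}.$$
*Hence the knowledge set and the point determine each other.*

*Proof.* We apply Lemma 2(c). The referee's secret operations never restrict the continuation of the view.

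A write of $u$ leaves exactly $\hat u$ in the registers. A test of $u$ intersects their contents with $\hat u$. So after each block the contents are partial or of the form $\hat u$, and a test of $u$ turns every other $\hat u'$ into a partial set. Proper subsets of $\hat u$ and subsets of partial sets are partial.

The alternative decoy edges supply every maximal partial set, with every tag and domino. The other decoy edges supply every domino with unchanged tag and contents. It therefore suffices to find the pairs $(\kappa,\hat u)$ that are possible after step 4.

After step 1, the possible pairs are those with $u\in Z_\kappa$. Testing retains exactly those with $\kappa\ne d$ or $u>k$. Writing contributes tag $d$ with every $u<k$ on side 0, and with $u=k$ on side 1. This is the definition of $X_\kappa$. On the origin branch no such pair occurs. ∎

**Lemma 5.** *A knowledge-based strategy wins $\mathsf Fp$ in $S(G_1(\mathcal D,\ell))$ iff $\{0,\dots,B\}^2$ has a tiling.*

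*Proof.* Let $\tau$ be a tiling. The agent ticks honestly and calls a timeout after $2^r-1$ ticks. At step 3 she plays $(\tau(P^0),\tau(P^1))\in C_d$. At step 6 she plays $\tau(P)$, where $P$ is the current point.

This strategy is knowledge-based. For the clock and step 6, this was shown above. Her knowledge at step 3 determines her knowledge after each continuation, and hence determines $P^0$ and $P^1$ by Lemma 4. Every play ends in a correct timeout, visits a decoy, or ends with the required domino. So the strategy wins.

Conversely, take a winning knowledge-based strategy. A first dishonest tick, or a timeout before $2^r-1$ ticks, would lose for some secret $q$. Thus the referee can play any legal sequence of at most $2^r-1$ blocks, and the resulting view is honest.

Let $P=(X_1,X_2)$ and $P+\mathbf e_d$ lie in the square, and let $k$ be the least address outside $X_d$. The referee shows all elements of $X_1$ and $X_2$ in $\mathit{ins}$-blocks of the respective directions, and then plays $(\mathit{inc},d,k)$. This takes at most $2^{\ell+1}+1\le2^r-1$ blocks, and gives $P^0=P$ and $P^1=P+\mathbf e_d$.

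In particular, every point of the square occurs. By Lemma 4, the agent's answer at step 6 depends only on the point; call it $\tau(P)$. Let $(t^0,t^1)\in C_d$ be her pair after the blocks just described. Both real continuations must reach $p$, so $\tau(P)=t^0$ and $\tau(P+\mathbf e_d)=t^1$. The real origin branch gives $\tau(0,0)=t_0$. Hence $\tau$ is a tiling. ∎

### 4.3 Complexity of the Method

**Theorem 1.** *Let $\varphi_1=\langle\!\langle a\rangle\!\rangle\mathsf Fp$. On reduced instances, deciding $S^K\models_{\rm ir}\varphi_1$ is 2NEXPTIME-complete, whereas deciding $S\models_{\rm iR}\varphi_1$ is in EXPTIME.*

*Proof.* The upper bounds are in Proposition 2. For hardness, take a nondeterministic machine with a doubly exponential time bound $T$, and an input $w$. Choose $\ell$ polynomial in $|w|$ with $2^{2^\ell}-1\ge T+|w|+2$. Compute $\mathcal D$ by Lemma 3, and output $S(G_1(\mathcal D,\ell))$ with the reduction from Lemma 2(b). By Lemmas 1, 3 and 5, the method accepts iff the machine does. ∎

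The construction also settles the case of explicit models.

**Corollary 1.** *For plain systems consisting of $a$ and one opponent, deciding $S^K\models_{\rm ir}\varphi_1$ is NEXPTIME-complete.*

*Proof.* The model has polynomial size, so Proposition 2(a) gives membership. For a machine with an exponential time bound, the reduction above needs only $\ell=O(\log|w|)$. The referee and the registers can then be merged into one agent of polynomial size, whose only choice contains all its available events. This changes neither the global transition graph nor the knowledge of $a$. ∎

## 5 Lower Bounds for Coalitions

For one agent and reachability, Proposition 2(b) provides a replacement for the method that is both faster and exact. We now show that, for two agents, every replacement that is at least as complete is also at least as hard.

### 5.1 The Game

Fix $\mathcal D$ and $n\ge2$. Let $W$ be the family of subsets of $[n]$ of size $\lfloor n/2\rfloor$, and put $B=2^{|W|}-1$. The coalition is $\{1,2\}$ and the registers are $[n]$. The referee keeps a secret tag in $\{1,2\}\times\{1,2\}$, initially $(1,1)$.

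An *update* $(i,d)$ consists of the following edges, all owned by agent $i$.

1. The referee shows the direction $d\in\{1,2\}$ and secretly selects a *mode* $m\in\{0,\dots,n\}$.
2. The agent spells a set $u\subseteq[n]$ by playing $n$ bits. Her observations show $d$ and the position. If $m=0$, the $j$-th edge assigns the $j$-th bit to register $j$. Otherwise the referee just remembers whether $m\in u$.
3. She plays *insert* or *delete* and returns to her initial observation.
   - If $m=0$, the tag becomes $(i,d)$, and *delete* clears all registers.
   - If $m\geq1$, the tag is $(i,d)$, and she plays *delete*, the edge clears register $m$ when $m\in u$, and all registers when $m\notin u$.
   - In all other cases no register is assigned.

The game $G_2(\mathcal D,n)$ consists of rounds. In each round the referee selects $d$ and runs the updates $(1,d)$ and $(2,d)$. At most once per play, he may *skip* the update of agent 1.

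He may continue forever, or finish after any number of rounds. To finish, he shows $\mathit{ask}$ to agent 1, who plays a domino $t$, and then to agent 2, who plays $t'$. The play then stops. Proposition $p$ holds everywhere, except after stopping in one of these cases:

- there was no round, and $t\ne t_0$;
- there was no skip, and $t\neq t'$;
- there was a skip in direction $d$, and $(t,t')\notin C_d$.

The game has size polynomial in $|\mathcal D|$ and $n$.

### 5.2 Characterisation of Knowledge and Strategies

Fix a joint strategy. An agent's view at $\mathit{ask}$ is then determined by the sequence of directions of her updates. Let $\tau_i(z_1,z_2)$ be the answer of agent $i$ after the sequence $1^{z_1}2^{z_2}$.

**Lemma 6.** *If an iR-strategy wins $\mathsf Gp$ in $S(G_2(\mathcal D,n))$, then $\tau_1$ is a tiling of $\mathbb N^2$.*

*Proof.* Plays without a skip give $\tau_1=\tau_2$ and $\tau_1(0,0)=t_0$. With one skip, the referee can show $1^{z_1}2^{z_2}$ to agent 1 while showing either $1^{z_1+1}2^{z_2}$ or $1^{z_1}2^{z_2+1}$ to agent 2. This gives both compatibility conditions. ∎

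The updates have no effect on who wins a play. Their purpose is to let each agent store two subsets of $W$ in her knowledge. Call a vertex *quiet* if no update of mode 0 is in progress there.

**Lemma 7.** *Let $h$ be a view of agent $i$ whose completed updates spell only members of $W$. Let $X_d\subseteq W$ result from applying her completed insertions and deletions of direction $d$ to the empty set. Then*
$$X_d=\{x\in W\mid (v,x)\in K_i(h)\text{ for some quiet }v\text{ with tag }(i,d)\}.$$

*Proof.* Let $x$ belong to the right-hand side. By Lemma 2(c), some path $\rho$ with view $h$ ends in a quiet vertex with tag $(i,d)$ and has $x\subseteq\mathrm{reg}(\rho)$.

Since $x\neq\emptyset$ and only mode 0 sets registers, $\rho$ contains an update of mode 0. The last such update is complete and determines the final tag, so it is an update $(i,d)$. It must insert some $u\supseteq x$, since a deletion would clear all registers. Both sets lie in $W$, so $u=x$. A later deletion of $x$ in an update $(i,d)$ would clear an element of $x$, which is never set again. Hence no such deletion occurs, and $x\in X_d$.

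Conversely, let $x\in X_d$. Take a path with view $h$ and choose its modes afresh, which changes nobody's view. Use mode 0 in the last completed update $(i,d)$ that inserts $x$. Every later deletion in an update $(i,d)$ concerns some $u\ne x$; there, use a mode in $u\setminus x$. This set is nonempty because $|u|=|x|$. Use mode 1 everywhere else. The resulting path ends in a quiet vertex with tag $(i,d)$ and register contents $x$. ∎

**Lemma 8.** *If $\mathbb N^2$ has a $B$-stationary tiling $\tau$, then a knowledge-based strategy wins $\mathsf Gp$ in $S(G_2(\mathcal D,n))$.*

*Proof.* Enumerate the subsets of $W$ by a Gray code $\Gamma_0=\emptyset,\Gamma_1,\dots,\Gamma_B$, so that consecutive sets differ in one element. At each decision, an agent evaluates the right-hand side of Lemma 7 for both directions. She obtains sets $\Gamma_{z_1}$ and $\Gamma_{z_2}$.

In an update of direction $d$ with $z_d<B$, she spells the element in which $\Gamma_{z_d}$ and $\Gamma_{z_d+1}$ differ, and inserts or deletes it accordingly. If $z_d=B$, she inserts a fixed element of $\Gamma_B$ again. At $\mathit{ask}$ she plays $\tau(z_1,z_2)$. These choices depend only on her observation and knowledge set.

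By Lemma 7, the decoded sets do not change until her update is complete. So she does spell the intended member of $W$. By induction, $z_d$ is the minimum of $B$ and the number of her completed updates of direction $d$. By stationarity, her answer is the value of $\tau$ at her two actual counts.

The counts of the two agents are equal if there was no skip. After a skip in direction $d$, those of agent 2 exceed those of agent 1 by $\mathbf e_d$. Thus none of the losing cases occurs. ∎

### 5.3 Limits of Sound Methods

Let $\varphi_2=\langle\!\langle1,2\rangle\!\rangle\mathsf Gp$.

**Theorem 2.** *Let $\mathcal L$ be any set of reduced instances such that, for every reduced instance $(S,M')$,*
$$S^K\models_{\rm ir}\varphi_2\ \Longrightarrow\ (S,M')\in\mathcal L\ \Longrightarrow\ S\models_{\rm iR}\varphi_2 .$$
*Then $\mathcal L$ is 2NEXPTIME-hard under polynomial-time many-one reductions. In particular, $\mathcal L\notin\mathrm{NEXPTIME}$.*

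*Proof.* Take a nondeterministic machine with a doubly exponential time bound $T$, and an input $w$. Since $|W|\ge2^n/(n+1)$, some $n$ polynomial in $|w|$ gives $B\ge T+|w|+2$. Compute $\mathcal D$ by Lemma 3, and output $S(G_2(\mathcal D,n))$ with the reduction from Lemma 2(b).

If $w$ is accepted, Lemmas 3(a), 8 and 1 show that the method accepts, so the instance is in $\mathcal L$. Otherwise, Lemmas 3(b) and 6 show that $\varphi_2$ is false, so the instance is not in $\mathcal L$. The last claim follows from the nondeterministic time hierarchy theorem [16]. ∎

The knowledge-based method itself defines such a set $\mathcal L$ in 2NEXPTIME, so the bound is tight. Running the method on the reduced model is sound and lies in NEXPTIME, by Propositions 1 and 2(a). It must therefore miss instances that the original method accepts. The same holds for every other sound procedure that runs in nondeterministic exponential time on reduced instances.

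### 5.4 Limits of Model Reductions

One could still hope to keep the verdict by choosing a somewhat larger submodel. The following example excludes this, however the submodel is found.

**Theorem 3.** *For all sufficiently large $\ell$ there is a system $S_\ell$ of size $\ell^{O(1)}$, plain for $\{1,2\}$, such that:*

1. *its model $M_\ell$ has between $2^\ell$ and $\ell^{O(1)}2^\ell$ states;*
2. *$M_\ell$ has an ample reduction with $\ell^{O(1)}$ states;*
3. *the knowledge-based method accepts $\varphi_2$ on $S_\ell$;*
4. *for every submodel $M'$, if some $M'$-based strategy wins $\mathsf Gp$ in $M_\ell$, then $|M'|\ge2^\ell$.*

*Proof.* Take a deterministic machine that, on input $1^\ell$, runs through all values of a counter with $2^\ell$ bits and then accepts. For large $\ell$, its running time $Y$ satisfies $2^{2^\ell}\le Y\le2^{2^{\ell+1}}$. Let $\mathcal D$ be its domino system.

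Let $n$ be least with $\binom n{\lfloor n/2\rfloor}\ge2^{\ell+2}$. Then $2^n=O(\ell\,2^\ell)$ and $B\ge Y+\ell+2$. Put $S_\ell=S(G_2(\mathcal D,n))$.

The game has $\ell^{O(1)}$ vertices, which gives the upper bound in claim 1. Claim 2 is Lemma 2(b). Claim 3 follows from Lemmas 3(a), 8 and 1.

For claim 4, fix an $M'$-based strategy that wins in $M_\ell$. Let $s_y\subseteq M'$ be the knowledge set of agent 1, computed in $M'$, after completing updates with directions $1\,2^y$. Her observations during the next update of direction 2 are fixed, and her actions depend only on them and on her current set. Hence $s_{y+1}$ is a function of $s_y$. So every value of this sequence already occurs at some $y<2^{|M'|}$.

Her answer $\tau_1(1,y)$ is also a function of $s_y$. Thus every domino in column 1 of $\tau_1$ occurs in a row below $2^{|M'|}$. By Lemma 6, $\tau_1$ is a tiling, so Lemma 3(c) gives $2^{|M'|}>Y\ge2^{2^\ell}$.

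Finally, claims 3 and 4, applied to $M'=M_\ell$, give the lower bound in claim 1. ∎

Claim 4 covers every reduction for which strategies that win in $M'$ also win in the full model. This includes all submodels satisfying the correctness criterion $\mathbf{AE}_A$ of [8], whether or not they come from ample sets. With $N=|M_\ell|$, preserving perfect-recall abilities takes $\mathrm{polylog}\,N$ states, while preserving the success of the knowledge-based method takes $N/\mathrm{polylog}\,N$.

## 6 Conclusions

The knowledge-based method can use as memory the very interleavings that partial-order reduction discards. On plain systems, its verdict is 2NEXPTIME-complete even when a reduced model is supplied.

For one agent with a safety or reachability goal, it is better to solve the reduced model exactly, which takes exponential time. For two agents with a safety goal, every sound procedure that exploits the reduction to run in NEXPTIME must give up some instances that the method accepts.

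These are worst-case results, and our systems use events shared by many agents. It remains open which natural architectures allow the two techniques to be combined without loss.
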